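# Following the Balanced Trajectory of a Linear Program: a Square-Root Rate, and Exact Termination for Low-Rank Perturbations of Integer Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Freund's β-balanced trajectory leads from an infeasible point to an optimal solution of $\min\{c^Tx : Ax=b,\ \xi^Tx=0,\ x\ge0\}$. His algorithm improves a bound on the feasibility and optimality gaps by a fixed factor every $O(n)$ iterations. We work under his assumptions, which include a known lower bound, a bounded optimal set, and a start near the trajectory. We prove that the same algorithm needs only $O(\sqrt n)$ iterations per fixed factor, and that this order is sharp.

We then trace the trajectory with the long steps of Allamigeon et al., keeping the balance and the square-root rate. Suppose that $A$ differs by a real matrix of rank at most $r$ from an integer matrix whose subdeterminants are bounded by $\Delta$. Then the problem is solved exactly, in real arithmetic, in $O((r+1)\,n^{4r+4.5}\ln(n\Delta))$ iterations. The bound does not depend on the entries of the perturbation, on the constraint row $\xi$, or on $b$, $c$, $\beta$ and the starting point. For polygonal paths near the trajectory, the exponent must grow linearly with $r$. We also show that the infeasibility need not be monotone along the trajectory.

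**Key Words:** Linear program, interior-point algorithm, infeasible start, balanced trajectory, straight line complexity.

## 1. Introduction

A combined Phase I – Phase II method starts at an infeasible point and pursues feasibility and optimality together. In the format of Anstreicher [3], one linear form $\xi^Tx$ measures the infeasibility. Freund [6] calls $x$ *β-balanced* if
$$c^Tx-z^*\le\beta\,\xi^Tx,$$
where $z^*$ is the optimal value and the user chooses $\beta>0$. He defines a trajectory of balanced points and follows it by Newton steps. His main result, Theorem 5.1 of [6], bounds both gaps after an initial phase by a multiple of $e^{-k/(36(n+1))}$ at iteration $k$. His open questions concern an $O(\sqrt n)$ rate and the monotonicity of $\xi^Tx$ along the trajectory.

Two later lines of work are the closest to this paper. The homogeneous self-dual method of Ye, Todd and Mizuno [16], and its conic relatives [11], achieve the $O(\sqrt n)$ rate from an infeasible start. Their iteration bounds grow with the accuracy required.

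The second line removes the dependence on accuracy and on $b$ and $c$. It begins with Tardos [14], and for path following with Vavasis and Ye [15]. The method of [4] takes $O(n^{2.5}\ln n\,\ln(\bar\chi^*+n))$ iterations. Here $\bar\chi^*$ is a condition number of the whole constraint matrix, including the row $\xi$, and for fixed $A$ it is in general unbounded. This matters for warm starts, because the reduction to the Phase I – Phase II format writes the starting point into the constraint matrix. Allamigeon, Dadush, Loho, Natura and Végh [2] bound the iterations of their method by the *straight line complexity* of the central path. This must then be estimated for each class of problems, and self-dual formulations do not keep the combinatorial structure of the original problem [5, Section 1.4.1].

Under the assumptions of [6], listed in Section 2, we prove the following.

1. On a feasible problem, Freund's algorithm bounds both gaps by a multiple of $e^{-k/(5\sqrt{n+1})}$ for every $k$. Asymptotically it takes between $3\sqrt{p+1}$ and $3\sqrt{2(p+1)}$ iterations per factor $e$, where $p$ is the largest support size of an optimal solution (Theorem 5.1).
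2. A second algorithm keeps its iterates in the same neighborhood of the trajectory and has the $O(\sqrt n)$ rate. It also finds an exact optimum, or detects infeasibility, in $O((r+1)\,n^{4r+4.5}\ln(n\Delta))$ iterations. Here $A$ is within rank $r$ of an integer matrix with subdeterminants bounded by $\Delta$, and all other data are arbitrary reals (Theorem 5.2). The assumption of a centered start can be dropped at the cost of a factor $n^4$ (Section 8).
3. For each fixed odd $r$ there are instances with $\Delta=1$ on which every polygonal path near the trajectory has $\Omega(n^{(r+1)/2})$ segments (Theorem 5.3).
4. Along the trajectory, $\xi^Tx$ can increase by a factor arbitrarily close to $(n+1)/3$, but never by the factor $n+1$ (Theorem 3.2).

The first result brings Freund's algorithm up to the rate of [16]. The second goes beyond the bounds of both lines of work in what it does not depend on. For example, it gives $O(n^{4.5}\ln n)$ iterations when $A$ is a network matrix and $\xi$ is any real side constraint.

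These are results on following the trajectory, and we claim no better running time for general linear programming. Parametric search handles a fixed number of side constraints or variables in strongly polynomial time [12]. Strongly polynomial algorithms for all linear programs have recently been announced; see [8] and the work of OpenAI cited there. None of these is a path-following method.

The long steps of the second algorithm are those of [2]. Our contribution is to identify the balanced trajectory with a self-dual central path and to bound the straight line complexity of that path. The bound uses a variant of a counting lemma of Goemans (see [13]). That few scales among basic solutions lead to small straight line complexity is noted in [5]. The lower bound extends the doubling construction of [1].

Section 2 fixes the setting, and Section 3 studies the trajectory. Section 4 presents the algorithms, and Section 5 contains the main theorems. Sections 6 and 7 prove the bound on straight line complexity and the lower bound. Section 8 treats uncentered starts, and Section 9 lists open questions.

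## 2. Notation, Standard Form, and Assumptions

**Notation.** The vector of ones is $e$, and $\|\cdot\|$ is the Euclidean norm. Products $v\circ v'$ and quotients $v/v'$ of vectors are componentwise. The matrix $A$ is $m\times n$. We put
$$N=n+1,\qquad u=c-\beta\xi .$$
All computations are in exact real arithmetic.

**The problem.** The linear program and its dual are
$$\text{LP:}\ \min\{c^Tx: Ax=b,\ \xi^Tx=0,\ x\ge0\},\qquad \text{LD:}\ \max\{b^T\pi: A^T\pi+\eta\xi+s=c,\ s\ge0\}.$$
The optimal value is $z^*$, with $z^*=\infty$ if LP is infeasible.

**The trajectory.** For $w=(z,y)\in\mathbb R^n\times\mathbb R$ and a number $B$, consider
$$TR_B:\quad\max\Big\{\sum_{j=1}^N\ln w_j:\ Az=by,\ \ u^Tz=By,\ \ \xi^Tz=1,\ \ w>0\Big\}.$$
A feasible $w$ represents the point $x=z/y$. Its infeasibility is $t=\xi^Tx=1/y$, and $c^Tx=B+\beta t$. Hence $x$ is β-balanced whenever $B\le z^*$.

A *$B$-multiplier* is a vector $\sigma=(s,g)$ in the row space of the equations of $TR_B$. That is,
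$$s=q\xi+\theta u-A^T\pi,\qquad g=b^T\pi-\theta B$$
for some $q,\theta,\pi$. Substitution gives
$$\sigma^Tw'=q\,\xi^Tz'+\theta\,(u^Tz'-By')\qquad\text{whenever }Az'=by'.\tag{2.1}$$
For $\gamma<1$, a feasible $w$ is a *γ-approximate solution* of $TR_B$ if $\|w\circ\sigma-e\|\le\gamma$ for some $B$-multiplier $\sigma$. Then $\sigma>0$ and $q=\sigma^Tw$. The case $\gamma=0$ characterizes the optimal solution.

**Assumptions.** We keep the labels of [6].

- **A(i)** The input is $(A,\xi,b,c,x^0,B^0,\beta)$.
- **A(ii)** $Ax^0=b$, $x^0>0$, $t_0:=\xi^Tx^0>0$, and $B^0<z^*$.
- **A(iii)** $\beta>0$ and $u^Tx^0=B^0$.
- **A(iv)** The only $d\ge0$ with $Ad=0$, $\xi^Td=0$ and $c^Td\le0$ is $d=0$.
- **A(v)** $b\ne0$, and the rows of $A$ together with $\xi^T$ and $c^T$ are linearly independent.
- **A(vi)** $w^0=(x^0,1)/t_0$ is a $\frac19$-approximate solution of $TR_{B^0}$.

They are in force throughout, except that Section 8 drops A(vi). Note that A(v) gives $n\ge m+2\ge3$.

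If $z^*<\infty$, then $TR_B$ has a unique solution for each $B\in[B^0,z^*)$ [6, Proposition 3.3]. The points $x(B)$ represented by these solutions form the *β-trajectory*. In this case we fix optimal solutions $x^*$ and $(\pi^*,\eta^*,s^*)$, and put $w^*=(x^*,1)$ and $\beta^*=\beta-\eta^*$. By (2.1), every $B$-multiplier satisfies
$$\sigma^Tw^*=\theta\,(z^*-B).\tag{2.2}$$

**Proposition 2.1.** *Let $B<z^*<\infty$, and let $w$ be a $\frac19$-approximate solution of $TR_B$, with $x,t,\theta$ as above. Then*
$$\eta^*t\le c^Tx-z^*\le\beta t,\qquad 0<z^*-B\le\beta^*t,\tag{2.3}$$
$$\frac{8}{9\beta^*}\le\theta\le\frac{10\,t}{9(z^*-B)}\Big(1+\sum_j\frac{x_j^*}{x_j}\Big).\tag{2.4}$$

*Proof.* We have $0\le (s^*)^Tx=c^Tx-\eta^*t-z^*=B+\beta^*t-z^*$. Together with $B<z^*$, this gives (2.3). The lower bound in (2.4) follows from (2.3) and $\theta(z^*-B)=\sigma^Tw^*\ge g\ge\frac89t$. The upper bound follows from (2.2) and $\sigma_j\le\frac{10}{9w_j}$. ∎

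## 3. The β-Trajectory as a Self-Dual Central Path

For $X=(w,\sigma)\in\mathbb R^N\times\mathbb R^N$, write $JX=(\sigma,w)$ and $\operatorname{gap}(X)=w^T\sigma$. We call the coordinates $w_j$ and $\sigma_j$ *partners*. Define the subspace
$$\mathcal H=\mathcal H(A,b,u)=\{(z,y,s,g):\ Az=by,\ \ s=yu-A^T\pi,\ \ g=b^T\pi-u^Tz\ \text{ for some }\pi\}.$$
Up to and including Proposition 3.1, we use only that $A$ has full row rank. The subspace $\mathcal H$ has dimension $N$, and the gap vanishes on it. Hence $\mathcal H^\perp=J\mathcal H$.

Let $\mathcal A$ be a translate of $\mathcal H$ containing a point $X^0>0$, and let $\mathcal F=\{X\in\mathcal A:X\ge0\}$. Expanding $\operatorname{gap}(X-X')=0$ gives
$$X^TJX'=\operatorname{gap}(X)+\operatorname{gap}(X')\qquad(X,X'\in\mathcal A).\tag{3.1}$$
So the gap is affine on $\mathcal A$, and its sublevel sets in $\mathcal F$ are compact. The problem
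$$\text{SD:}\quad\min\{\operatorname{gap}(X):X\in\mathcal F\}$$
is a linear program in standard form, with $2N$ variables and cost vector $JX^0$. Its feasible dual slack vectors form the set $J\mathcal F$.

The next fact is standard for monotone complementarity problems [7].

**Proposition 3.1.** *For each $v\ge0$ there is $X\in\mathcal F$ with $w\circ\sigma=v$. It is unique if $v>0$.*

*Proof.* Let $v>0$. By (3.1), the function $\sum_j(w_j\sigma_j-v_j\ln(w_j\sigma_j))$ attains a minimum over the positive points of $\mathcal A$. Its gradient there is $(\sigma\circ f,w\circ f)$, where $f=e-v/(w\circ\sigma)$. The gradient lies in $J\mathcal H$, so $\sum_jw_j\sigma_jf_j^2=0$ and $f=0$.

For two solutions, each product $(w_j-w_j')(\sigma_j-\sigma_j')$ is negative unless both factors vanish. These products sum to zero, so the solutions agree. The case $v\ge0$ follows by compactness. ∎

Thus SD has optimal value $0$. Its central path consists of the points $X(\mu)$ with $w\circ\sigma=\mu e$. The translate that concerns us is
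$$\mathcal A_\beta=(0,0,\xi,0)+\mathcal H,\qquad\text{on which }\ \operatorname{gap}(X)=\xi^Tz .$$
With $\vartheta=\xi^Tz$ and $\eta=\beta y-1$, its dual equations read
$$s=cy-\eta\xi-A^T\pi,\qquad g=b^T\pi-c^Tz+\beta\vartheta .$$
This is a model of the kind used in [16], with no dual residual and with gap residual $\beta$.

**Proposition 3.2.**

*(a) Let $w$ be a γ-approximate solution of $TR_B$ whose multiplier $\sigma$ has $\theta>0$. Then $\big(\frac{\theta}{qy}w,\frac1q\sigma\big)$ is a positive point of $\mathcal A_\beta$.*

*(b) Let $(w,\sigma)\in\mathcal A_\beta$ be positive, with gap $N\mu$ and $\|w\circ\sigma/\mu-e\|\le\gamma<1$. Put $B=u^Tz/y$. Then $B<z^*$, and $w/(N\mu)$ is a γ-approximate solution of $TR_B$, with multiplier $N\sigma$ and $\theta=Ny$.*

*Proof.* Everything except $B<z^*$ follows by substitution, using $\xi^Tz=N\mu$ in (b). If $z^*<\infty$, then $B<z^*$ follows from (2.2), since $\sigma>0$ and $\theta>0$. ∎

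**Theorem 3.1.** *Suppose $z^*<\infty$. Let $X(\mu)=(z,y,s,g)$ be the central path of $\mathcal A_\beta$, and put $B(\mu)=u^Tz/y$. Then $B(\mu)$ is strictly decreasing, stays below $z^*$, and takes every value in $[B^0,z^*)$. For these values, $x(B(\mu))=z/y$ and $\xi^Tx(B(\mu))=Ng$.*

*Proof.* For $B\in[B^0,z^*)$, the solution of $TR_B$ has $\theta>0$ by (2.2). Proposition 3.2 with $\gamma=0$, together with $\xi^Tz=N\mu=Nyg$, gives every claim except strict monotonicity.

Let $\mu'<\mu$, use primes for $X(\mu')$, and put $G=yy'(B(\mu')-B(\mu))$. The equations of $\mathcal A_\beta$ give
$$\sigma^Tw'=N\mu'+G,\qquad(\sigma')^Tw=N\mu-G.\tag{3.2}$$
The product of the left sides is
$$\mu\mu'\Big(\sum_jw_j'/w_j\Big)\Big(\sum_jw_j/w'_j\Big)\ge N^2\mu\mu'.$$
Hence $G\,(N(\mu-\mu')-G)\ge0$, and so $G\ge0$.

If $G=0$, equality in Cauchy–Schwarz forces $w'=(\mu'/\mu)w$ and $\sigma'=\sigma$. Then $(y-y')u$ lies in the range of $A^T$, contrary to A(v). ∎

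**Theorem 3.2 (Monotonicity).** *Suppose $z^*<\infty$, and let $t(B)=\xi^Tx(B)$.*

*(a) If $B^0\le B<B'<z^*$, then $t(B')<(n+1)\,t(B)$. Moreover, $t$ is strictly decreasing on some interval $(\bar B,z^*)$.*

*(b) For every $n\ge3$ and $\beta>0$ there are instances and values $B<B'$ with $t(B')/t(B)$ arbitrarily close to $(n+1)/3$.*

*Proof.* (a) By (3.2), $yg'\le(\sigma')^Tw<N\mu=Nyg$, and $t=Ng$. Next, $t=N^2\mu/\theta$ tends to $0$ as $B\uparrow z^*$, by (2.4). A positive semialgebraic function with limit $0$ is eventually strictly decreasing.

(b) Let the equations $Ax=b$ be $x_1=\dots=x_{n-2}$ and $x_n=1$. For small $\varepsilon>0$, put
$$u^Tx=\varepsilon(x_1+x_{n-1}),\qquad\xi^Tx=x_1+x_n-u^Tx,\qquad c=u+\beta\xi .$$
Then $z^*=1$, and A(iv) and A(v) hold. For $0<B<1$ we have $0<x_1<B/\varepsilon$ and $t=x_1+1-B$. The point $x(B)$ minimizes $N\ln t-\sum_j\ln x_j$, so
$$3x_1=(n-2)(1-B)-\frac{x_1(x_1+1-B)}{B/\varepsilon-x_1}.$$
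Take $B^0=\varepsilon^2$ and $x^0=x(B^0)$. Then $x_1^0<\varepsilon$, so $t(B^0)\to1$ as $\varepsilon\to0$. At $B'=\sqrt\varepsilon$, the display gives first $x_1<(n-2)/3$ and then $x_1\to(n-2)/3$. Hence $t(B')\to(n+1)/3$. ∎

## 4. Two Algorithms for Tracing the β-Trajectory, and Basic Properties

The first algorithm is Algorithm 1 of [6] with $\gamma=\frac19$, written in scaled variables. There, the increase in $B$ is a positive root of a quadratic equation. We take the smallest one.

**Algorithm 1.** For $k=0,1,\dots$:

- *Step 1 (Newton directions).* For each $B$, let $\delta(B)$ be the vector nearest to $e$ such that $w^k\circ(e+\delta(B))$ satisfies the equations of $TR_B$.
- *Step 2 (New bound).* Let $B^{k+1}$ be the least $B>B^k$ with $\|\delta(B)\|=\frac13$. Put $\delta=\delta(B^{k+1})$.
- *Step 3 (Update).* Put $w^{k+1}=w^k\circ(e+\delta)$ and $\sigma^{k+1}=(e-\delta)/w^k$. Let $x^{k+1}$ be the point represented by $w^{k+1}$.

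The second algorithm uses the subspace layered least squares (SLLS) method. Consider a linear program in standard form with $n'$ variables and constraint matrix $Q$ of full row rank. Let $\mathcal N(\omega)$ be the set of strictly feasible pairs $(X,S)$, consisting of a primal point and a dual slack vector, such that $\|X\circ S/\mu-e\|\le\omega$ for $\mu=X^TS/n'$. For $\lambda\ge0$, define
$$\varphi_i(\lambda)=\max\{X_i:\ X\text{ is feasible, with objective within }\lambda\text{ of the optimum}\}.$$

**Theorem 4.1** ([2, Theorem 1.4], as restated in [5, Theorem 1.6]). *Fix $0<\omega\le\frac16$, and let $(X,S)\in\mathcal N(\omega)$. Suppose that on $[0,X^TS]$, for every $i$, some continuous piecewise linear function with at most $K$ pieces lies between $\varphi_i/\Lambda$ and $\varphi_i$. Then the SLLS method started at $(X,S)$ has the following properties.*

*(a) It stops after $O((n')^{1.5}K\ln(n'\Lambda))$ iterations, each using $\operatorname{poly}(n')$ arithmetic operations, with a strictly complementary optimal pair $(X^*,S^*)$.*

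*(b) The earlier iterates lie in $\mathcal N(\omega)$, and each iteration multiplies $\mu$ by at most $1-\omega/(2\sqrt{n'})$.*

*(c) It also returns $W$ with $QW=0$ and $\sum_{i:S_i^*>0}(S_i^*W_i-1)^2\le\omega^2$.*

The method does not need to know $K$ or $\Lambda$.

**Algorithm 2.**

- *Step 0 (Initialization).* Compute a multiplier for $w^0$ by least squares. If its $\theta$ is nonpositive, report that LP is infeasible. Otherwise form $X^0\in\mathcal A_\beta$ by Proposition 3.2(a), and apply one primal–dual Newton centering step to the pair $(X^0,JX^0)$ of SD.
- *Step 1 (Long steps).* Run the SLLS method on SD with $\omega=\frac17$. After iteration $k$, with current pair $(X,S)$, form $\bar X=\frac12(X+JS)=(z,y,s,g)$. If its gap is positive, report $x^k=z/y$ and $B^k=u^Tx^k$.
- *Step 2 (Termination).* When $\bar X$ has gap zero, return $z/y$ if $y>0$. Otherwise report that LP is infeasible.

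**Proposition 4.1.** *If $z^*<\infty$, Algorithm 1 is well defined. For every $k$, $B^k<z^*$ and $w^k$ is a $\frac19$-approximate solution of $TR_{B^k}$, with multiplier $\sigma^k$. Here $\sigma^0$ is given by A(vi).*

**Proposition 4.2.** *Algorithm 2 is well defined and its final answer is correct. Each $B^k$ is less than $z^*$, and each $x^k$ is represented by a $\frac19$-approximate solution of $TR_{B^k}$.*

In particular, both algorithms produce β-balanced points. Proposition 4.1 is essentially in [6]. We include the argument because it justifies the choice of root.

*Proof of Proposition 4.1.* Assume the claim for $k$. By A(v), $\delta(B)$ is well defined and continuous in $B$. By the optimality conditions of the projection, $(e-\delta(B))/w^k$ is a $B$-multiplier.

The vector $\delta(B^k)$ is the projection of $e$ onto a subspace orthogonal to $w^k\circ\sigma^k$, so its norm is at most $\frac19$. By (2.2), no $z^*$-multiplier is positive, so $\|\delta(z^*)\|\ge1$. Hence $B^{k+1}$ exists and is less than $z^*$. Finally, $w^{k+1}>0$ and $\|w^{k+1}\circ\sigma^{k+1}-e\|=\|\delta\circ\delta\|\le\frac19$. ∎

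*Proof of Proposition 4.2.* The test in Step 0 is correct by (2.2). If $\|v-e\|\le\gamma$ and $\bar v$ is the mean of the entries of $v$, then
$$\|v/\bar v-e\|\le\gamma/(1-\gamma).\tag{4.1}$$
Hence $(X^0,JX^0)\in\mathcal N(\sqrt2/8)\subset\mathcal N(\frac14)$. A centering step preserves $\mu$ and maps $\mathcal N(\omega)$ into $\mathcal N(\omega^2/(\sqrt8(1-\omega)))$ [9]. So Step 1 starts in $\mathcal N(\frac17)$.

Now let $(X,S)\in\mathcal N(\frac17)$. Write $X=(w,\sigma)$, $JS=(w',\sigma')$ and $\bar X=(\bar w,\bar\sigma)$. All three points lie in $\mathcal F$, and $\operatorname{gap}(\bar X)=N\mu$ by (3.1). Put
$$v=w\circ\sigma'/\mu,\qquad v'=w'\circ\sigma/\mu,\qquad f=(w-w')\circ(\sigma-\sigma')/\mu .$$
Then $\|v-e\|^2+\|v'-e\|^2\le\frac1{49}$ and $\bar w\circ\bar\sigma/\mu=\frac12(v+v')+\frac14f$. By the arithmetic–geometric mean inequality and $v_j,v_j'\ge\frac67$,
$$f_j\ge-\Big(\sqrt{v_j}-\sqrt{v_j'}\Big)^2\ge-\tfrac7{24}(v_j-v_j')^2 .$$
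Since $e^Tf=0$, it follows that $\|f\|_1\le\frac7{12}\|v-v'\|^2\le\frac1{42}$. Therefore
$$\|\bar w\circ\bar\sigma/\mu-e\|\le\frac1{7\sqrt2}+\frac1{168}<\frac19,$$
and Proposition 3.2(b) applies.

At termination, $\bar X\in\mathcal F$ has $\xi^Tz=0$ and $z^Ts=0$. Strict complementarity gives $\bar X+J\bar X>0$, so $y+g>0$. If $y>0$, then $z/y$ is feasible for LP and $s/y$ is a complementary feasible slack vector for LD.

If $y=0$, then $Az=0$, so $u^Tz=c^Tz\ge0$ by A(iv). Hence $b^T\pi\ge g>0$, while $s=\xi-A^T\pi\ge0$. A feasible $x$ would give $0\le s^Tx=-b^T\pi<0$, so LP is infeasible. ∎

## 5. Convergence Properties of the Algorithms

When $z^*<\infty$, define
$$C=\frac54\Big(1+\sum_j\frac{x_j^*}{x_j^0}\Big)\frac{\beta^*t_0}{z^*-B^0}.$$
This constant takes the place of $\alpha^*$ in [6]. For rational data of bit size $L$, choosing basic optimal solutions gives $C\le2^{O(L)}$, the same estimate as for $\alpha^*$.

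**Theorem 5.1 (Convergence of Algorithm 1).** *Assume A(i)–A(vi) and $z^*<\infty$.*

*(i) Let $\varepsilon_k=C\,t_0\,e^{-k/(5\sqrt{n+1})}$. For every $k\ge0$,*
$$0<\xi^Tx^k\le\varepsilon_k,\qquad-|\eta^*|\varepsilon_k\le c^Tx^k-z^*\le\beta\varepsilon_k,\qquad0<z^*-B^k\le\beta^*\varepsilon_k.\tag{5.1}$$

*(ii) Let $p$ be the largest support size of an optimal solution of LP, and let $\ell_k=\ln(1/\xi^Tx^k)$. Then*
$$3\sqrt{p+1}\;\ell_k-O(1)\ \le\ k\ \le\ 3\sqrt{2(p+1)}\;\ell_k+O(1),$$
*where the $O(1)$ terms depend on the instance but not on $k$.*

The instance with equations $x_3=\dots=x_n=1$, $\xi^Tx=x_1$ and $c^Tx=x_2$ has $p=n-2$. So the order $\sqrt n$ in (i) is sharp. If the optimal solution is unique, then $p\le m+1$.

**Theorem 5.2 (Convergence and termination of Algorithm 2).** *Assume A(i)–A(vi).*

*(i) If $z^*<\infty$, then (5.1) holds before termination, with $\varepsilon_k=\frac98C\,t_0\,e^{-k/(20\sqrt{n+1})}$.*

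*(ii) Let $\hat A$ be an integer matrix whose subdeterminants have absolute value at most an integer $\Delta\ge1$, and suppose $\operatorname{rank}(A-\hat A)\le r$. Then Algorithm 2 returns an optimal solution, or correctly reports infeasibility, after*
$$O\big((r+1)\,n^{4r+4.5}\ln(n\Delta)\big)$$
*iterations. The implied constant is absolute.*

The algorithm does not use $\hat A$, $r$ or $\Delta$. For a warm start, the usual conversion appends the residual of a positive starting point to an integer matrix as an artificial column. This gives $r\le1$, whatever the starting point is.

**Theorem 5.3 (Dependence on the rank).** *Let $k,h\ge1$ be integers, $n=k(2h+3)+2$, and $\beta>0$. There is a feasible instance satisfying A(i)–A(vi), with $\Delta=1$ and $r=2k-1$, that has the following property. Consider any polygonal path from $x^0$ to an optimal solution whose points, except the last, are represented by $\frac12$-approximate solutions of problems $TR_B$. Then the path has at least $(2h)^k$ segments.*

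For fixed $k$ this number is $\Omega(n^{(r+1)/2})$, and for $h=1$ it is exponential in $n$. Theorem 5.2(ii) is proved in Section 6, and Theorem 5.3 in Section 7.

*Proof of Theorem 5.1(i).* Let $y_k,t_k,\theta_k$ be the values of $y,t,\theta$ at iteration $k$. By (2.4), $\theta_k>0$ and $\theta_0/\theta_k\le C$. We measure progress by
$$\rho_k=y_k/\theta_k .$$
Let $\delta$ be the step at iteration $k$, and put $a_k=e^T\delta-\frac19$. Apply (2.1) to $w^{k+1}-w^k=w^k\circ\delta$, first with $\sigma^{k+1}$ and then with $\sigma^k$:
$$\theta_{k+1}\,y_k\,(B^{k+1}-B^k)=(e-\delta)^T\delta=a_k,$$
$$\theta_k\,y_{k+1}\,(B^{k+1}-B^k)=(w^k\circ\sigma^k)^T\delta\ge e^T\delta-\tfrac1{27}=a_k+\tfrac2{27}.$$
The first line shows that $a_k>0$. Also $a_k\le\sqrt N/3$. Dividing the second line by the first,
$$\frac{\rho_{k+1}}{\rho_k}\ge1+\frac2{27a_k}\ge1+\frac2{9\sqrt N}\ge e^{1/(5\sqrt N)}.\tag{5.2}$$
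The last step uses $N\ge4$ and $\ln(1+x)\ge x/(1+x)$. Since $t_k=1/(\theta_k\rho_k)$, we get
$$t_k=t_0\,\frac{\theta_0}{\theta_k}\,\frac{\rho_0}{\rho_k}\le\varepsilon_k .$$
The other inequalities follow from (2.3). ∎

*Proof of Theorem 5.1(ii).* Choose $x^*$ and $s^*$ strictly complementary. Let $P$ be the support of $w^*$, so that $|P|=p+1$. We first show that
$$\ln w_j^k=\ell_k+O(1)\quad(j\in P),\qquad\ln w_j^k\le O(1)\quad(j\notin P).\tag{5.3}$$
The second claim follows from $(s^*)^Tz^k=(B^k+\beta^*t_k-z^*)/t_k\le\beta^*$. By (5.1) and A(iv), the points $x^k$ are bounded, so $w_j^k=O(1/t_k)$.

For $k\ge1$, (2.1) gives $0<(\sigma^k)^Tw^0\le N-\theta_ky_0(B^1-B^0)$, so $\theta_k$ is bounded. Then (2.2) and (2.3) give $\sigma_j^k=O(t_k)$ for $j\in P$. Since $w_j^k\sigma_j^k\ge\frac89$, this completes the proof of (5.3).

One iteration increases $\sum_{j\in P}\ln w_j$ by at most $\sum_{j\in P}\delta_j\le\sqrt{p+1}/3$. With (5.3), this proves the lower bound on $k$.

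For the upper bound we use a Cauchy–Schwarz argument like the one used for lengths of central paths in [10]. Since $\ln(1+x)\ge x-\frac34x^2$ for $|x|\le\frac13$, iteration $i$ increases $\sum_j\ln w_j$ by at least $a_i+\frac1{36}$. By (5.2) and $\ln(1+x)\ge2x/(2+x)$ for $x\ge0$, it increases $\ln\rho$ by at least
$$\frac2{27a_i+1}\ge\frac1{18(a_i+1/36)}.$$
By (2.4), $\ln\rho_k\le\ell_k+O(1)$. Hence
$$k^2\le\sum_{i<k}\Big(a_i+\frac1{36}\Big)\sum_{i<k}\Big(a_i+\frac1{36}\Big)^{-1}\le18(p+1)\big(\ell_k+O(1)\big)^2.\qquad∎$$

*Proof of Theorem 5.2(i).* Let $q_0,\theta_0$ belong to the initial multiplier, so that $q_0\ge\frac89N$. Proposition 3.2 gives $t_0=N\mu_0q_0/\theta_0$, and $t_k=N^2\mu_k/\theta_k$ for $k\ge1$. By (2.4), $t_k/t_0\le\frac98C\mu_k/\mu_0$. Now apply Theorem 4.1(b), the inequality $14\sqrt2<20$, and (2.3). ∎

## 6. Analysis of the Functions $\varphi_i$

Say that a real number is a *Δ-combination* of a vector $v$ if it equals $\alpha^Tv$ for an integer vector $\alpha$ with $\|\alpha\|_\infty\le\Delta$. A matrix has *type $(D,\Delta)$* if all its subdeterminants, including the empty one, are Δ-combinations of a single vector $a\in\mathbb R^D$.

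**Proposition 6.1.** *Under the hypothesis of Theorem 5.2(ii), $A$ has type $(D,\Delta)$ with $D\le n^{2r}$.*

*Proof.* Let $E=A-\hat A$. The determinant of a square submatrix of $\hat A+E$ is a signed sum, over the minors of $E$ inside it, of each minor times the complementary minor of $\hat A$. Minors of $E$ of order above $r$ vanish. Let $a$ list the others. There are at most $(mn+1)^r\le n^{2r}$ of them. ∎

**Theorem 6.1.** *Let $A$ have full row rank and type $(D,\Delta)$. Let $b$, $u$ and $X^0>0$ be arbitrary, and consider SD for $\mathcal A=X^0+\mathcal H(A,b,u)$. For every $i$ and every $\lambda_0>0$, there is a continuous piecewise linear function on $[0,\lambda_0]$ with $O(D^2n^3)$ pieces lying between $\varphi_i/\Lambda$ and $\varphi_i$, where $\ln\Lambda=O(\ln(nD\Delta))$.*

*Proof.* We show that, within a factor 2, $\varphi_i(\lambda)$ equals $\zeta$ or $\lambda/\zeta$, where $\zeta$ belongs to a set that occupies few scales.

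*Step 1: spanning vectors.* We have $(w,\sigma)\in\mathcal H$ exactly when $\Gamma(\pi,w)=(0,\sigma)$ for some $\pi$, where
$$\Gamma=\begin{pmatrix}0&A&-b\\-A^T&0&u\\b^T&-u^T&0\end{pmatrix}.$$
A principal Pfaffian of $\Gamma$ that omits the last index is zero or, up to sign, a subdeterminant of $A$. Expanding the remaining ones along the last row shows that every principal Pfaffian is a Δ-combination of
$$v=a\otimes(1,b,u)\in\mathbb R^d,\qquad d=D(m+n+1).$$

Let $Z$ be a set of coordinates containing exactly one from each pair of partners. Apply Proposition A.2, with $I$ consisting of the indices of $\pi$ and of those $w_j$ whose partner is in $Z$. It shows that $\{H\in\mathcal H:H_Z=0\}$ is spanned by vectors $H$ whose coordinates are Δ-combinations of $v$. For such $H$, the number $H^TJX^0$ is a Δ-combination of $JX^0\otimes v\in\mathbb R^{2Nd}$.

*Step 2: few scales.* Let $\mathcal C$ be the set of positive quotients of a Δ-combination of $JX^0\otimes v$ by a Δ-combination of $v$. Put $M=8Nd\Delta+1$. Apply Proposition A.1 to the numerators and to the denominators. It follows that $\mathcal C$ is covered by at most $K=8Nd^2$ intervals $[\zeta_l,M^2\zeta_l]$.

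*Step 3: almost complementary points.* Let $i'$ be the partner of $i$, and let $\lambda>0$. By Proposition 3.1 there is $X\in\mathcal F$ with $X_iX_{i'}=\lambda$ and all other products of partners equal to zero. If $X'\in\mathcal F$ has gap at most $\lambda$, then (3.1) gives $X'_iX_{i'}\le2\lambda$. Hence
$$X_i\le\varphi_i(\lambda)\le2X_i.\tag{6.1}$$

Choose a set $Y$ containing one vanishing coordinate of $X$ from each of the other pairs. On the affine space $\mathcal A_Y=\{X'\in\mathcal A:X'_Y=0\}$ we have $X_i'X'_{i'}=\operatorname{gap}(X')$. There are finitely many such spaces. After excluding finitely many values of $\lambda$, we may therefore assume that the gap is not constant on $\mathcal A_Y$.

The gap is affine, and a product of two nonconstant affine functions is not. So one of the two coordinates equals a constant $\zeta>0$ on $\mathcal A_Y$. Let $j$ be the other one. Every direction $H$ of $\mathcal A_Y$ then satisfies
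$$H^TJX^0=\zeta H_j .$$
These directions form the subspace $\{H\in\mathcal H:H_Z=0\}$, where $Z$ is $Y$ together with the constant coordinate. Since the gap is not constant, one of the spanning vectors from Step 1 has $H^TJX^0\ne0$. Therefore $\zeta\in\mathcal C$, and $X_i$ equals $\zeta$ or $\lambda/\zeta$.

*Step 4: interpolation.* By (6.1), all but finitely many $\lambda>0$ lie in one of the at most $2K$ sets
$$\{\lambda:\ \zeta_l\le\varphi_i(\lambda)\le2M^2\zeta_l\},\qquad\Big\{\lambda:\ \frac1{M^2\zeta_l}\le\frac{\varphi_i(\lambda)}\lambda\le\frac2{\zeta_l}\Big\}.$$
As the value function of a linear program, $\varphi_i$ is continuous and concave on $[0,\infty)$. It is nonnegative and nondecreasing, and $\varphi_i(\lambda)/\lambda$ is nonincreasing. So these sets are intervals that are closed in $(0,\infty)$, and they cover all of it.

Their endpoints cut $[0,\lambda_0]$ into at most $4K+1$ intervals $[\lambda_1,\lambda_2]$, each with its interior in one of the sets. Interpolate $\varphi_i$ linearly on each interval. The chord lies below $\varphi_i$. It lies above both $\varphi_i(\lambda_1)$ and $\lambda\varphi_i(\lambda_2)/\lambda_2$. According to the kind of set, the first or the second of these is at least $\varphi_i(\lambda)/(2M^2)$. So we may take $\Lambda=2M^2$. ∎

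*Proof of Theorem 5.2(ii).* Correctness is Proposition 4.2. Theorems 6.1 and 4.1(a), with $n'=2N$, bound the number of iterations by
$$O\big(D^2n^{4.5}\ln(nD\Delta)\big).\tag{6.2}$$
Now apply Proposition 6.1. ∎

## 7. Proof of the Lower Bound

In [1], each new pair of variables doubles the number of oscillations of the central path. Here each pair multiplies it by $2h$.

*The instance.* Put $R_k=12n$, and $R_j=2R_{j+1}^{2h}$ for $j<k$. The nonnegative variables are $t$, $v_0$, the pairs $v_j,v_j'$ for $1\le j\le k$, and slack variables for the following inequalities. In them, $v_0'$ denotes the constant 1, $1\le j\le k$ and $-h\le l\le h$:
$$v_j\le R_j^{-l}v_{j-1}+R_j^lv'_{j-1}\quad(l\text{ even}),\qquad v_j'\le R_j^{-l}v_{j-1}+R_j^lv'_{j-1}\quad(l\text{ odd}).$$
Let $\xi^Tx=t$ and $c^Tx=v_0$. There are $n$ variables, $z^*=0$, and A(iv) and A(v) hold.

The coefficients $R_j^{\pm l}$ of $A$ occupy $2k-1$ columns. Replacing them by zero leaves an identity block beside a matrix with a single 1 in each row. This matrix is totally unimodular, so we may take $r=2k-1$ and $\Delta=1$.

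*The starting point.* Omit the variable $t$. The remaining problem of minimizing $v_0$ is strictly feasible and has bounded level sets. Let $(x',\pi',s')$ be its central point with $x'\circ s'=\nu e$, where $\nu=R_1^{2h}$. Its duality gap is $(n-1)\nu$, so $v_0\le(n-1)\nu$.

Raising $v_0$ by one, and the first-stage slacks with it, is a nonnegative null direction of cost 1. Hence the dual slack of $v_0$ is at most 1, and $v_0\ge\nu$.

Put $x^0=(x',t)$ with $t=n\nu/\beta$, and $B^0=v_0-n\nu<0$. The values $q=N$, $\theta=n/\beta$ and $\pi=\theta\pi'$ give the multiplier $s=(\theta s',1)$, $g=t$. It satisfies $w^0\circ\sigma=e$, so all the assumptions hold.

*Oscillation.* Let $V_0=\lambda$ and $V_0'=1$. Recursively, let $V_j(\lambda)$ and $V_j'(\lambda)$ be the minima of the right sides above, over even and odd $l$ respectively. These values are jointly feasible, and they are the largest values of $v_j$ and $v_j'$ when $v_0=\lambda$.

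Suppose $V_{j-1}/V'_{j-1}=R_j^{2i}$ for an integer $i$ with $|i|\le h$. The right side with index $l$ is then proportional to $R_j^{i-l}+R_j^{l-i}$. Hence $V_j/V_j'<2/R_j$ for even $i$, and $V_j/V_j'>R_j/2$ for odd $i$.

By continuity, each traversal of $[R_j^{-2h},R_j^{2h}]$ by $V_{j-1}/V'_{j-1}$ yields $2h$ traversals of $[2/R_j,R_j/2]$ by $V_j/V_j'$. For $j<k$, the latter interval is $[R_{j+1}^{-2h},R_{j+1}^{2h}]$. So, as $\lambda$ decreases from $\nu$ to $1/\nu$, the ratio $V_k/V_k'$ traverses $[1/(6n),6n]$ at least $(2h)^k$ times.

*Counting segments.* Let $x$ be represented by a $\frac12$-approximate solution with multiplier $(s,g)$. Then $t/2\le s_jx_j\le3t/2$ for every $j$. Let $\hat x$ have the same $t$ and $v_0$ as $x$, with every $v_j,v_j'$ for $j\ge1$ at its largest value. Then $s^T\hat x=s^Tx\le3nt/2$, so $\hat x\le3nx$. Consequently $v_k/v_k'$ is within a factor $3n$ of $V_k(v_0)/V_k'(v_0)$.

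Along the polygonal path, $v_0$ moves continuously from at least $\nu$ to $0$. The linear function $v_k-v_k'$ therefore changes sign at least $(2h)^k$ times. It is monotone on each segment, so there are at least $(2h)^k$ segments. This proves Theorem 5.3. ∎

## 8. Comments on Assumption A(vi)

The bound for the centering procedure in [6] depends on how far $x^0$ is from the center. That dependence can also be removed.

**Proposition 8.1.** *Assume only A(i)–A(v), and let $r,\Delta$ be as in Theorem 5.2(ii). A $\frac19$-approximate solution of $TR_{B^0}$ can be found in $O((r+1)\,n^{4r+8.5}\ln(n\Delta))$ SLLS iterations.*

*Proof.* Put $w^0=(x^0,1)/t_0$, $f=e/w^0$, $\tilde\xi=(\xi,0)$, and
$$A'=\begin{pmatrix}A&-b\\u^T&-B^0\end{pmatrix}.$$
Consider the linear program
$$\min\{\tilde\xi^Tw:\ A'w=0,\ \ f^Tw+\kappa=N+1,\ \ w\ge0,\ \kappa\ge0\}.\tag{8.1}$$
No nonzero $w\ge0$ has $A'w=0$ and $\tilde\xi^Tw=0$. Indeed, $y>0$ would contradict $B^0<z^*$, and $y=0$ would contradict A(iv). Adding a multiple of $w^0$ excludes $\tilde\xi^Tw<0$ as well. So $(0,N+1)$ is the unique optimum of (8.1).

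The dual slack vectors are $(\sigma,\tau)$ with $\sigma=\tilde\xi+\tau f-(A')^T\pi$. Start from $(w,\kappa)=(w^0,1)$, $\pi=0$ and $\tau=10\|w^0\circ\tilde\xi\|_1$. By (4.1), this pair lies in $\mathcal N(\frac19)$.

The SLLS method ends with $\tau=0$ and $\sigma>0$, so $\sigma$ is a $B^0$-multiplier. By Theorem 4.1(c) it also returns $w$ with $A'w=0$ and $\|w\circ\sigma-e\|\le\frac19$. Then $w/\tilde\xi^Tw$ is the required point, with multiplier $(\tilde\xi^Tw)\sigma$.

It remains to count iterations. The primal–dual feasible points $(w,\tau,\sigma,\kappa)$ form the nonnegative part of a translate of $\mathcal H(A',0,f)$. The gap is the sum of the primal and dual optimality gaps. Thus the functions $\varphi_i$ of (8.1) are among those covered by Theorem 6.1.

By A(v), $A'$ has full row rank. Expansion along its last row and column shows that its subdeterminants are Δ-combinations of $a\otimes(1,b)\otimes(1,u,B^0)$. So (6.2) applies with $D=O(n^{2r+2})$. ∎

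Each nonterminal iterate of this phase has $w>0$ and $A'w=0$. The corresponding points $z/y$ are therefore β-balanced as well.

## 9. Open Questions

**The exponent.** For fixed odd $r$, the exponents in Theorems 5.2 and 5.3 are $4r+4.5$ and $(r+1)/2$. We do not know the best exponent, even for $r=0$.

**Real matrices.** Proposition A.1 relies on integrality. Can $\Delta$ be replaced by the condition number $\bar\chi$ of a real matrix $\hat A$, with $\xi$ still arbitrary?

**The choice of β.** The bound in Theorem 5.2(ii) is uniform in $\beta$. It does not address Freund's question of which values work best in computation.

## Appendix

The first proposition is a large-base variant of Goemans' lemma on geometrically decreasing sums (see [13]).

**Proposition A.1.** *Let $v\in\mathbb R^d$, and let $\Delta\ge1$ and $M>4d\Delta$ be integers. The positive Δ-combinations of $v$ are covered by fewer than $2d$ intervals of the form $[\zeta,M\zeta]$.*

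*Proof.* Otherwise, greedy selection from the top gives Δ-combinations $\zeta_i=\alpha_i^Tv>0$, for $1\le i\le2d$, with $\zeta_{i+1}<\zeta_i/M$. The $M^{2d}$ sums $\sum_ik_i\zeta_i$ with $k_i\in\{0,\dots,M-1\}$ are distinct. Hence so are the integer vectors $\sum_ik_i\alpha_i$. Their entries have absolute value at most $2d(M-1)\Delta$. So there are at most $(4dM\Delta)^d<M^{2d}$ of them, a contradiction. ∎

The second is a standard consequence of the expansion of Pfaffians. Write $\Gamma[T]$ for the principal submatrix on $T$. The empty Pfaffian is 1.

**Proposition A.2.** *Let $\Gamma$ be skew-symmetric and let $I$ be a set of indices. The space*
$$\{f:\ f_l=0\ \ (l\notin I),\quad(\Gamma f)_l=0\ \ (l\in I)\}$$
*is spanned by vectors $f$ for which every entry of $f$ and of $\Gamma f$ is zero or, up to sign, a principal Pfaffian of $\Gamma$.*

*Proof.* Let $T\subseteq I$ index a row basis of $\Gamma[I]$. It also indexes a column basis, so $\Gamma[T]$ is nonsingular. For $k\in I\setminus T$, write $U=T\cup\{k\}=\{i_1<\dots<i_h\}$. Set
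$$f_{i_j}=(-1)^j\operatorname{pf}\Gamma[U\setminus\{i_j\}],$$
with all other entries zero. By row expansion, $(\Gamma f)_l$ is $0$ for $l\in U$, and is $\pm\operatorname{pf}\Gamma[U\cup\{l\}]$ otherwise.

The rows in $T$ span the rows of $\Gamma[I]$, so $f$ lies in the stated space. Since $f_k=\pm\operatorname{pf}\Gamma[T]\ne0$, these $|I|-|T|$ vectors are independent. They therefore form a basis. ∎
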